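# The Exact Oracle Complexity of a Single-Batch Stochastic Projection and Contraction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial projection and contraction algorithm of Liu and Qin uses one batch of samples per iteration for its line search, its direction, and its contraction factor. We determine the cost of this reuse for stochastic variational inequalities with a Minty solution, Lipschitz continuous samples, and bounded fourth moments. In the worst case, order $\epsilon^{-6}$ samples are necessary and sufficient for an iterate to have natural residual at most $\epsilon$ with constant probability. If the line search tolerance is redrawn uniformly from an interval at each iteration, the order drops to $\epsilon^{-5}$. For every tolerance distribution with compact support in $(0,1)$, we express the exact order through its Lévy concentration function. No such distribution improves on $\epsilon^{-5}$, even for monotone problems. The upper bounds are dimension-free, and the lower bounds hold for all adaptive choices of the batch sizes.

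**Keywords.** Concentration function; Line search; Oracle complexity; Projection and contraction method; Stochastic variational inequality.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be nonempty, closed, and convex, and let $G(x)=\mathbb E[F(x,\xi)]$ be the mean of a random operator on $\mathbb R^d$. The stochastic variational inequality (SVI) is the problem

$$\text{find } x^*\in X \text{ such that } \langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$

A point $z\in X$ is a *Minty solution* if $\langle G(x),x-z\rangle\ge0$ for all $x\in X$. Accuracy is measured by the natural residual $\mathfrak R(x)=\|x-\Pi_X(x-G(x))\|$, where $\Pi_X$ is the projection onto $X$. All complexities below refer to the target $\mathfrak R\le\epsilon$, rather than to the squared residual.

When the Lipschitz constant is unknown, step sizes can be found by backtracking on an empirical mean of $F$. Iusem et al. [2] analyzed an extragradient method of this kind for pseudomonotone SVIs and obtained the complexity $\mathscr O(d\epsilon^{-4})$ up to logarithms. Xiao et al. [3] obtained $\mathscr O(\epsilon^{-4})$ on compact sets with a periodically restarted line search. Both methods draw a second, independent batch after the step size has been chosen. By other methods, the exponent $4$ is attained up to logarithms even under a weak Minty condition [4].

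Liu and Qin [1] proposed an inertial stochastic version of the projection and contraction method [5, 6] that needs no second batch. From an extrapolated point $w_n$ and one empirical mean $\hat F_n$ of $S_n$ samples, it computes

$$\begin{cases}y_n=\Pi_X(w_n-\gamma_n\hat F_n(w_n)),\\ d_n=w_n-y_n-\gamma_n(\hat F_n(w_n)-\hat F_n(y_n)),\\ x_{n+1}=w_n-t\,b_nd_n,\qquad b_n=\|w_n-y_n\|/\|d_n\|.\end{cases}\tag{1.2}$$

The step size is reduced until $\gamma_n\|\hat F_n(w_n)-\hat F_n(y_n)\|\le\lambda\|w_n-y_n\|$, for a fixed *tolerance* $\lambda$. For batches of order $n^{1+a}$ with $a>1$, their Theorem 4.2 states the complexity $\mathscr O(\epsilon^{-4-2a})$, whose exponent exceeds $6$.

Sample reuse also appears in [7, 8], and it is known to create bias. Yoon and Loizou [9] showed that same-sample extragradient can diverge under step sizes for which the independent-sample method converges. Nonconvergence caused by sample-dependent Polyak steps was shown in [10, 11]. These results do not determine how many samples (1.2) needs to overcome its bias. This leads to the following question.

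*Is the exponent $6$ a feature of algorithm (1.2) or only of its analysis, and which part of the algorithm is responsible for it?*

To answer it, we let the tolerance be drawn afresh at each iteration from a distribution $\Lambda$ with compact support in $(0,1)$. Let $Q(\delta)$ be the supremum of the $\Lambda$-masses of intervals of length $\delta$, and let $\delta_\epsilon$ satisfy $\delta_\epsilon Q(\delta_\epsilon)\asymp\epsilon$. For SVIs with a Minty solution, Lipschitz samples, and bounded fourth moments (Assumption 2.1), we prove the following.

(i) With a constant batch size chosen from $\epsilon$ and the bound in Assumption 2.1, the algorithm finds a point with residual $\mathscr O(\epsilon)$ from $\mathscr O(\epsilon^{-4}\delta_\epsilon^{-2})$ samples, with any prescribed probability below one. The constants do not depend on $d$.

(ii) If the bound in Assumption 2.1 is a sufficiently large constant, this order is also necessary for the iterates in the worst case, however the batch sizes are chosen. The exact exponent is therefore $6$ for the algorithm of [1] and $5$ for a uniformly distributed tolerance.

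(iii) Under the same condition, the contraction factor $b_n$ alone forces order $\epsilon^{-5}$ samples for every $\Lambda$. This happens on monotone problems where the first trial step is always accepted.

Heuristically, an iteration at residual $\epsilon$ gains $\epsilon^2$ in squared distance. Noise of size $v=S_n^{-1/2}$ changes the outcome of the line search with probability up to about $Q(v/\epsilon)$, which creates a bias $vQ(v/\epsilon)$. Gain and bias balance at $v=\epsilon\delta_\epsilon$.

Several ingredients come from earlier work. Randomizing a threshold is the classical idea of dithering [12]. The comparison with a noise-free trial point is used in [3], and the replace-one-sample argument comes from algorithmic stability [13]. Slow rotations are standard hard instances for the extragradient method [14].

Section 2 collects the assumptions and tools. Section 3 presents the algorithm and estimates its bias. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

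## 2. Preliminaries

For a random vector $Y$, write $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants independent of $\epsilon$.

**Lemma 2.1.** [15] *Let $G$ be continuous and $x\in\mathbb R^d$.*

(i) *$\Pi_X$ is nonexpansive, and $\langle x-\Pi_X(x),\Pi_X(x)-y\rangle\ge0$ for all $y\in X$.*

(ii) *The function $\gamma\mapsto\|x-\Pi_X(x-\gamma G(x))\|/\gamma$ is nonincreasing on $(0,\infty)$.*

(iii) *For each $\gamma>0$, the solutions of (1.1) are the fixed points of $\Pi_X(\cdot-\gamma G(\cdot))$. Every Minty solution solves (1.1).*

**Assumption 2.1.** The operator $F$ is jointly measurable, and $F(\cdot,\xi)$ is $\mathscr L(\xi)$-Lipschitz on $\mathbb R^d$. For some $K\ge1$, some Minty solution $z$, and the starting point $x_1$,

$$|\mathscr L(\xi)|_4\le K,\qquad |F(z,\xi)-G(z)|_4\le K,\qquad\|x_1-z\|\le K.$$

We denote the class of these problems, in all dimensions, by $\mathcal P_K$. For an i.i.d. sample $\xi^1,\dots,\xi^S$, put

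$$\hat F(x)=\frac1S\sum_{j=1}^SF(x,\xi^j),\qquad\Delta(x)=\hat F(x)-G(x),\qquad\hat L=\frac1S\sum_{j=1}^S\mathscr L(\xi^j).$$

Then $G$ is $K$-Lipschitz, $\hat F$ is $\hat L$-Lipschitz, and $|\hat L|_4\le K$.

**Lemma 2.2.** *Under Assumption 2.1, $|\Delta(x)|_4\le3K(1+\|x-z\|)/\sqrt S$ for every deterministic $x$.*

*Proof.* The vectors $Y_j=F(x,\xi^j)-G(x)$ are independent and centered, and $|Y_j|_4\le K+2K\|x-z\|$. Expanding the fourth power gives $\mathbb E\|\sum_jY_j\|^4\le3S^2\mathbb E\|Y_1\|^4$. □

**Definition 2.1.** The Lévy concentration function of a distribution $\Lambda$ on $(0,1)$ is $Q(\delta)=\sup_l\Lambda([l,l+\delta])$. For $\epsilon\in(0,1)$, let $\delta_\epsilon$ be the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta Q(\delta)\le\epsilon$.

**Lemma 2.3.** *For $x\ge0$ and $\delta\in(0,1]$, one has $Q(x)\le(1+x/\delta)Q(\delta)$ and $Q(\delta)\ge\delta/2$. Moreover,*

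$$\frac\epsilon4<\delta_\epsilon Q(\delta_\epsilon)\le\epsilon,\qquad\frac\epsilon4<\delta_\epsilon\le\sqrt{2\epsilon},\qquad\frac{\delta_\epsilon}2\le\delta_{\epsilon/2}\le\delta_\epsilon.\tag{2.1}$$

*Proof.* The first inequality follows by covering an interval of length $x$ with intervals of length $\delta$. Taking $x=1$ gives the second. Since $Q(1)=1$, we have $\delta_\epsilon\le\frac12$, and maximality gives $\epsilon<2\delta_\epsilon Q(2\delta_\epsilon)\le4\delta_\epsilon Q(\delta_\epsilon)$. The rest follows from $\delta/2\le Q(\delta)\le1$ and the monotonicity of $Q$. □

**Lemma 2.4.** [16] *Let $V_n,p_n,q_n\ge0$ be adapted to $\{\mathscr F_n\}$. Suppose that $\mathbb E[V_{n+1}\mid\mathscr F_n]\le(1+p_n)V_n-q_n$ and $\sum p_n<\infty$ a.s. Then a.s. $V_n$ converges and $\sum q_n<\infty$.*

## 3. The Algorithm and Its Convergence Analysis

**Algorithm 1**

**Step 1:** Fix $x_0,x_1\in\mathbb R^d$, $\theta\ge0$, and numbers $\zeta_n\ge0$ with $Z=\sum\zeta_n<\infty$. Fix $\mu,\nu\in(0,1)$, $0<\lambda_*\le\lambda<1$, a distribution $\Lambda$ on $[\lambda_*,\lambda]$, and $t\in(0,2\sqrt{1-\lambda^2})$. Set $n=1$.

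**Step 2:** Put $w_n=x_n+\min\{\theta,\zeta_n/\|x_n-x_{n-1}\|\}(x_n-x_{n-1})$, with $w_n=x_n$ if $x_n=x_{n-1}$.

**Step 3:** Choose a batch size $S_n$, which may depend on the past. Form $\hat F_n$ from $S_n$ fresh samples, and independently draw $\lambda_n\sim\Lambda$. Let $\gamma_n$ be the largest $\gamma\in\{\mu\nu^k:k\ge0\}$ for which $y=\Pi_X(w_n-\gamma\hat F_n(w_n))$ satisfies

$$\gamma\|\hat F_n(w_n)-\hat F_n(y)\|\le\lambda_n\|w_n-y\|.\tag{3.1}$$

**Step 4:** Compute $y_n,d_n,x_{n+1}$ by (1.2), with $b_n=0$ if $y_n=w_n$. Increase $n$ by one and go to Step 2.

**Remark 3.1.** The iteration of [1] is the case in which $\Lambda$ is the point mass at $\lambda$ and $t=\tau\sqrt{1-\lambda}$ with $0<\tau<2(1-\lambda)/(1+\lambda)$. That paper stops when $y_n=w_n$. We use the stopping rule of Theorem 4.1 instead.

Let $\mathscr F_n$ describe the past just before the draws in Step 3, and write $\mathbb E_n=\mathbb E[\cdot\mid\mathscr F_n]$. In Sections 3 and 4, Assumption 2.1 holds, and $c,C$ denote positive constants depending only on $K,\mu,\nu,\lambda_*,\lambda,t$.

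Fix $n$, condition on $\mathscr F_n$, and drop the index from $w_n,S_n,\hat F_n$. Put $R=\mathfrak R(w)$, $D=1+\|w-z\|$, and $\mu_k=\mu\nu^k$. For $k\ge0$, define

$$y^k=\Pi_X(w-\mu_k\hat F(w)),\qquad u_k=\frac{w-y^k}{\mu_k},\qquad h_k=\hat F(w)-\hat F(y^k).$$

Let $\bar y^k,\bar u_k,\bar h_k$ be the same quantities with $G$ in place of $\hat F$. Lemma 2.1 gives

$$\|\bar u_k\|\ge R,\qquad\|\bar y^k-z\|\le(1+K)D,\qquad\|u_k-\bar u_k\|\le\|\Delta(w)\|.\tag{3.2}$$

Every $\gamma\le\lambda_*/\hat L$ satisfies (3.1). Hence the search terminates, and

$$\gamma_n\ge\min\{\mu,\nu\lambda_*/\hat L\}.\tag{3.3}$$

**Lemma 3.1.** *Let $B=\mathbb E_n[b_n\gamma_n\langle\Delta(y_n),y_n-z\rangle]$. Then*

$$\mathbb E_n\|x_{n+1}-z\|^2\le\|w-z\|^2-cR^2+CD^2/S-2tB.$$

*Proof.* Put $U=w-y_n$. By (3.1), $\|d_n-U\|\le\lambda\|U\|$, so

$$2\langle d_n,U\rangle\ge\|d_n\|^2+(1-\lambda^2)\|U\|^2\ge2\sqrt{1-\lambda^2}\,\|d_n\|\|U\|.\tag{3.4}$$

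Lemma 2.1(i) and the Minty property give

$$\langle d_n,y_n-z\rangle\ge\gamma_n\langle\hat F(y_n),y_n-z\rangle\ge\gamma_n\langle\Delta(y_n),y_n-z\rangle.$$

Expanding $\|w-z-tb_nd_n\|^2$, we obtain

$$\|x_{n+1}-z\|^2\le\|w-z\|^2-t\big(2\sqrt{1-\lambda^2}-t\big)\|U\|^2-2tb_n\gamma_n\langle\Delta(y_n),y_n-z\rangle.$$

By (3.2), $\|U\|^2/\gamma_n^2\ge R^2/2-\|\Delta(w)\|^2$. The event $\{\hat L\le2K\}$ has probability at least $\frac12$, and on it $\gamma_n\ge c$ by (3.3). Thus $\mathbb E_n\|U\|^2\ge cR^2-CD^2/S$ by Lemma 2.2. □

**Lemma 3.2.** *Let $W_k=(\hat L+K)\|\Delta(w)\|+\|\Delta(\bar y^k)\|$.*

(i) *Each of $\|y^k-\bar y^k\|$, $\|u_k-\bar u_k\|$, $\|h_k-\bar h_k\|$, and $\|\Delta(y^k)\|$ is at most $W_k$, and $\mathbb E_nW_k^2\le CD^2/S$.*

(ii) *$\|\mathbb E_n\Delta(y^k)\|\le CD/S$.*

*Proof.* (i) We have $\|y^k-\bar y^k\|\le\mu_k\|\Delta(w)\|$, the map $\Delta$ is $(\hat L+K)$-Lipschitz, and

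$$h_k-\bar h_k=\Delta(w)-\Delta(\bar y^k)-(\hat F(y^k)-\hat F(\bar y^k)).$$

These facts give the four bounds. The moment estimate follows from Hölder's inequality, Lemma 2.2, and (3.2).

(ii) By symmetry of the sample, $\mathbb E_n\Delta(y^k)=\mathbb E_n[F(y^k,\xi^1)-G(y^k)]$. Let $\tilde y$ be obtained from $y^k$ by replacing $\xi^1$ with an independent copy $\tilde\xi$. Then $\mathbb E_n[F(\tilde y,\xi^1)-G(\tilde y)]=0$ and $\|y^k-\tilde y\|\le\|F(w,\xi^1)-F(w,\tilde\xi)\|/S$. Therefore

$$\|\mathbb E_n\Delta(y^k)\|\le\frac1S\,\mathbb E_n\big[(\mathscr L(\xi^1)+K)\|F(w,\xi^1)-F(w,\tilde\xi)\|\big]\le\frac{CD}S.\qquad\square$$

Thus sample reuse at a fixed step size creates a bias of order only $1/S$. The next result accounts for the dependence of $\gamma_n$ and $b_n$ on the sample.

**Proposition 3.1.** *The inequality*

$$\mathbb E_n\|x_{n+1}-z\|^2\le\|w-z\|^2-cR^2+\mathscr B_n\tag{3.5}$$

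*holds with $\mathscr B_n=CD^2/\sqrt S$. If $R>0$ and $\delta\in(0,1]$, it also holds with*

$$\mathscr B_n=CD^3\left(\frac1S+\frac{Q(\delta)}{\sqrt S}+\frac{Q(\delta)}{\delta RS}\right).\tag{3.6}$$

*Proof.* With the convention $0/0=0$, define

$$r_k=\frac{\|h_k\|}{\max\{\|u_k\|,\|h_k\|\}},\qquad b^k=\frac{\|u_k\|}{\max\{\|u_k-h_k\|,(1-\lambda)\|u_k\|\}}.$$

Trial $k$ passes (3.1) exactly when $r_k\le\lambda_n$. If it is the first to pass, then $b_n=b^k$. Averaging over $\lambda_n$ gives

$$B=\sum_{k\ge0}\mu_k\,\mathbb E_n[\alpha_k\langle\Delta(y^k),y^k-z\rangle],$$

where

$$\alpha_k=b^k\,\Lambda\{l:l\ge r_k,\text{ and }l<r_j\text{ for all }j<k\}\in[0,(1-\lambda)^{-1}].$$

Lemma 3.2(i) and (3.2) yield $|B|\le CD^2/\sqrt S$. With Lemma 3.1, this proves the first assertion.

Now let $R>0$, and define $\bar r_k,\bar b^k,\bar\alpha_k$ from $\bar u_k,\bar h_k$ in the same way. These numbers are $\mathscr F_n$-measurable. For $0\le p\le q$ and $0\le\bar p\le\bar q$ with $\bar q>0$,

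$$|p/q-\bar p/\bar q|\le(|p-\bar p|+|q-\bar q|)/\bar q.$$

Applying this to $r_k$ and $(1-\lambda)b^k$, and using $\|\bar u_k\|\ge R$, gives

$$|r_k-\bar r_k|+|b^k-\bar b^k|\le CW_k/R.$$

The sets defining $\alpha_k$ and $\bar\alpha_k$ differ only at points lying between $r_j$ and $\bar r_j$ for some $j\le k$. Hence Lemma 2.3 yields

$$|\alpha_k-\bar\alpha_k|\le\frac{CW_k}R+C\sum_{j\le k}Q\Big(\frac{CW_j}R\Big)\le CQ(\delta)\sum_{j\le k}\Big(1+\frac{W_j}{\delta R}\Big).\tag{3.7}$$

Split $\alpha_k\langle\Delta(y^k),y^k-z\rangle$ as

$$\underbrace{\alpha_k\langle\Delta(y^k),y^k-\bar y^k\rangle}_{\text{Term 1}}+\underbrace{\bar\alpha_k\langle\Delta(y^k),\bar y^k-z\rangle}_{\text{Term 2}}+\underbrace{(\alpha_k-\bar\alpha_k)\langle\Delta(y^k),\bar y^k-z\rangle}_{\text{Term 3}}.$$

By parts (i) and (ii) of Lemma 3.2, respectively, the expectations of Terms 1 and 2 are at most $CD^2/S$ in absolute value. By (3.7) and the Cauchy–Schwarz inequality,

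$$\mathbb E_n|\text{Term 3}|\le C(k+1)\,Q(\delta)\,D\Big(\frac D{\sqrt S}+\frac{D^2}{\delta RS}\Big).$$

Since $\sum_k(k+1)\mu_k<\infty$, Lemma 3.1 gives (3.6). □

To account for inertia, define

$$V_n=(1+\|w_n-z\|^2)\prod_{j>n}(1+\zeta_j)^2.$$

Since $\|w_n-x_n\|\le\zeta_n$, we have $1+\|w_n-z\|^2\le(1+\zeta_n)^2(1+\|x_n-z\|^2)$. Consequently $V_1\le V:=(1+K^2)e^{2Z}$, and (3.5) gives

$$\mathbb E_nV_{n+1}\le V_n+\big(\mathscr B_n-c\,\mathfrak R(w_n)^2\big)\prod_{j>n}(1+\zeta_j)^2.\tag{3.8}$$

As a first consequence, the asymptotic conclusion of [1] survives the randomization.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $\sum S_n^{-1/2}<\infty$ a.s. Then a.s. $\{x_n\}$ is bounded and all its cluster points solve (1.1).*

*Proof.* The first choice of $\mathscr B_n$ gives $\mathbb E_nV_{n+1}\le(1+CS_n^{-1/2})V_n-c\,\mathfrak R(w_n)^2$. By Lemma 2.4, a.s. $\{w_n\}$ is bounded and $\mathfrak R(w_n)\to0$. The claim follows because $\|w_n-x_n\|\to0$ and $\mathfrak R$ is continuous. □

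## 4. Complexity Analysis and Rates

We stop the algorithm by means of the observable residual $\hat R_n=\|w_n-\Pi_X(w_n-\hat F_n(w_n))\|$.

**Theorem 4.1.** *Let $K\ge1$ and $\rho\in(0,1)$. There are constants $A,A'$, depending only on $K,\rho,Z,\mu,\nu,\lambda_*,\lambda,t$, with the following property. For $\epsilon\in(0,1)$ and any problem in $\mathcal P_K$, run Algorithm 1 with*

$$S_n=S=\lceil A\epsilon^{-2}\delta_\epsilon^{-2}\rceil$$

*for at most $N=\lceil A'\epsilon^{-2}\rceil$ iterations, and return the first $w_n$ with $\hat R_n\le2\epsilon$. With probability at least $1-\rho$, a point is returned and its residual is at most $3\epsilon$. The number of samples and the expected number of evaluations of $F$ are both $\mathscr O(\epsilon^{-4}\delta_\epsilon^{-2})$.*

*Proof.* For the analysis, let the iteration run indefinitely. Put $\delta=\delta_\epsilon$ and $D_0=\sqrt{3V/\rho}$. Let $T$ be the first $n$ such that $\mathfrak R(w_n)\le\epsilon$ or $\|w_n-z\|>D_0$.

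On $\{n<T\}$, (3.6) and $\delta Q(\delta)\le\epsilon$ give

$$\mathscr B_n\le C(1+D_0)^3\big(2A^{-1}+A^{-1/2}\big)\epsilon^2.$$

For large $A$, (3.8) therefore gives $\mathbb E_nV_{n+1}\le V_n-c\epsilon^2/2$ on this event. By optional stopping, $\mathbb E[T-1]\le2V/(c\epsilon^2)$ and $\mathbb EV_T\le V$. With $A'=6V/(c\rho)$, Markov's inequality yields

$$\mathbb P(T>N)\le\rho/3,\qquad\mathbb P(\|w_T-z\|>D_0)\le\rho/3.$$

Consider also the event that some $n\le N$ satisfies both $\|w_n-z\|\le D_0$ and $\|\hat F_n(w_n)-G(w_n)\|>\epsilon$. By Lemma 2.2, its probability is at most

$$\frac{CN(1+D_0)^4}{S^2\epsilon^4}\le\frac{CN(1+D_0)^4\delta^4}{A^2}.$$

Since $\delta^4\le4\epsilon^2$, this is at most $\rho/3$ for large $A$.

Outside these three events, $T\le N$, $\mathfrak R(w_T)\le\epsilon$, and $|\hat R_n-\mathfrak R(w_n)|\le\epsilon$ for all $n\le T$. Thus the stopping test succeeds no later than iteration $T$, and the returned point has residual at most $3\epsilon$.

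Finally, iteration $n$ uses $(k_n+2)S$ evaluations, where $\gamma_n=\mu\nu^{k_n}$. By (3.3), $k_n\le1+\log_{1/\nu}(1+\hat L/\lambda_*)$, so $\mathbb E_nk_n\le C$. □

## 5. Worst-Case Examples

We now show that Theorem 4.1 is sharp.

**Theorem 5.1.** *Fix $\rho\in(0,1)$ and the parameters in Step 1 other than the starting points. There are constants $K,d,c_0,\epsilon_0$ such that the following statements hold for every $\epsilon\in(0,\epsilon_0]$.*

(i) *There is a problem in $\mathcal P_K$, with $X=\mathbb R^d$ and $x_0=x_1$, such that for every batch size rule, with probability at least $1-\rho$,*

$$\min\{\mathfrak R(x_n),\mathfrak R(w_n),\mathfrak R(y_n)\}\ge\epsilon\quad\text{for all }n\text{ with }\sum_{j<n}S_j\le c_0\epsilon^{-4}\delta_\epsilon^{-2}.$$

(ii) *The same holds for a problem with monotone $G$ if the budget is replaced by $c_0\epsilon^{-5}$.*

Both problems rotate the iterates slowly around the solution. An extra coordinate, which the trial points visit but the iterates do not, makes the step length sensitive to the noise.

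Write $x=(p,s)\in\mathbb R^{4m}\times\mathbb R$. Identify $\mathbb R^{4m}$ with $m$-tuples of quaternions, and let $J_1,J_2$ be left multiplication by $\mathbf i,\mathbf j$. These maps are orthogonal and skew-symmetric, and $e,J_1e,J_2e$ are orthonormal for every unit vector $e$. Let $\xi$ be uniform on the sphere of radius $\kappa\le1$ in $\mathbb R^{4m}$. The constants $m$ and $\kappa$ will be fixed in Proposition 5.1.

Put $g=\lambda_*/4$, $\vartheta=\mu\nu g\epsilon/2$, and

$$\mathcal C=\{(p,s):s\ge\vartheta\|p\|\},\qquad P(x)=\frac{2(1+\vartheta^2)}{\mu\nu}\big(x-\Pi_{\mathcal C}(x)\big).$$

The map $P$ is monotone, Lipschitz, and positively homogeneous. It vanishes on $\mathcal C$, and its first component is a multiple of $p$. Since $\Pi_{\mathcal C}(p,0)=(p,\vartheta\|p\|)/(1+\vartheta^2)$,

$$P(p,0)=g\epsilon\,(\vartheta p,-\|p\|).\tag{5.1}$$

For a sign $\varsigma=\pm1$, a unit vector $e$, and $q\in\mathbb R$, let

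$$f(e,q,\xi)=\xi+\big(\langle\xi,e\rangle-\langle\xi,J_1e\rangle-\varsigma\epsilon\big)J_1e+\big(\epsilon q-\langle\xi,J_2e\rangle\big)J_2e.$$

Given a Lipschitz function $\psi$ that is constant on $(-\infty,0]$ and on $[1,\infty)$, define

$$F(x,\xi)=P(x)+\left(\|p\|\,f\Big(\frac p{\|p\|},\ \psi\Big(\frac s{\mu g\epsilon\|p\|}\Big),\ \xi\Big),\ 0\right),\tag{5.2}$$

where the second term is zero if $p=0$.

**Example 5.1.** Take $\varsigma=1$ and $\delta=\delta_\epsilon$. Choose $l\in[\lambda_*,\lambda]$ with $\Lambda([l,l+\delta])\ge Q(\delta)/2$. Choose $h\in(0,1)$ such that, with $h'=\sqrt{h^2+g^2}$ and $H=\sqrt{1+h'^2}$,

$$(h+h')^2+g^2=l^2H^2.$$

Such an $h$ exists because the left side is smaller than the right side at $h=0$ and larger at $h=1$. On $[0,1]$, let $\psi$ interpolate linearly the values $\psi(0)=h$, $\psi(\nu)=h'$, and $\psi(1)=-h'$.

**Example 5.2.** Take $\varsigma=-1$, $\delta=\sqrt\epsilon$, $h=0$, and $\psi\equiv0$.

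Since $F$ is affine in $\xi$, both examples satisfy

$$G(x)=P(x)+\epsilon\big((-\varsigma J_1+\psi J_2)p,\,0\big),$$

with $\psi$ evaluated as in (5.2). In Example 5.2 this operator is monotone. In both examples $\langle G(x),x\rangle=\langle P(x),x\rangle\ge0$, so $z=0$ is a Minty solution, and $F(0,\xi)=0$. The component along $J_1p$ shows that

$$\mathfrak R(x)=\|G(x)\|\ge\epsilon\|p\|.\tag{5.3}$$

The Lipschitz constant of $F(\cdot,\xi)$ is bounded independently of $\epsilon,m,\kappa,\xi$. Indeed, $\|p\|f(p/\|p\|,0,\xi)$ is the homogeneous extension of a uniformly bounded, uniformly Lipschitz function on the unit sphere. The remaining term $\epsilon\psi J_2p$ is continuous. Its derivatives in $s$ and $p$ are bounded a.e. by $\|\psi'\|_\infty/(\mu g)$ and $\epsilon(\|\psi\|_\infty+\|\psi'\|_\infty)$, respectively.

We study one iteration from $w=(p,0)\ne0$ with batch size $S$. By homogeneity, we may assume that $p=e$ is a unit vector. Let $\bar\xi$ be the batch mean, so that $\hat F=F(\cdot,\bar\xi)$, and abbreviate $f(e,q)=f(e,q,\bar\xi)$. Put

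$$\omega=\|\bar\xi\|,\quad a=\langle\bar\xi,e\rangle,\quad a_j=\langle\bar\xi,J_je\rangle,\quad\sigma=\epsilon+\omega,\quad\Theta=\epsilon+|a|+|a_1|+|a_2|,$$

$$N_0^2=\omega^2-a_1^2-a_2^2+(a-\varsigma\epsilon)^2,\qquad N^2=N_0^2+\epsilon^2(h^2+g^2).$$

Until $m$ and $\kappa$ are fixed, all constants, including those in $\mathscr O(\cdot)$, are independent of $m,\kappa,\epsilon,S$. Since $\sigma\le\epsilon_0+\kappa$, we may assume that $\sigma$ is below any such constant. We have

$$\|f(e,q)\|^2=N_0^2+\epsilon^2q^2,\qquad N_0^2\ge a^2+(a-\varsigma\epsilon)^2\ge\epsilon^2/2.\tag{5.4}$$

It follows that $N_0\le N\le CN_0$. Also $N\le C\sigma$ and $\Theta\le2\sigma$.

**Lemma 5.1.** *In Example 5.2 the accepted step size is $\gamma=\mu$. In Example 5.1 it is $\mu\nu$ if $\lambda_n<\hat r$ and $\mu$ otherwise, where $\hat r$ is a function of $\bar\xi$ satisfying*

$$\hat r=lH\epsilon/N+\mathscr O(\sigma).\tag{5.5}$$

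*Put $\beta=1$ in Example 5.1 and $\beta=N/N_0$ in Example 5.2. The next iterate has the form $(p^+,0)$, and*

$$\|p^+\|^{-2}=1+2t\gamma\beta a-t^2\gamma^2\omega^2+\mathscr O(\Theta\sigma+\sigma^3).\tag{5.6}$$

*Proof.* By (5.1),

$$\hat F(w)=(f(e,h)+g\epsilon\vartheta e,\,-g\epsilon)=(f(e,h),-g\epsilon)+\mathscr O(\sigma N),$$

and the leading term has norm $N$. For $k=0,1$, the trial point is thus $y^k=(p^k,\mu\nu^kg\epsilon)$ with $p^k=e+\mathscr O(N)$. Since $\|p^k\|\le2$, it lies in $\mathcal C$. Hence

$$\hat F(y^k)=\|p^k\|\,(f(e^k,q^k),0),$$

where $e^k=p^k/\|p^k\|=e+\mathscr O(N)$ and $q^k=\psi(\nu^k/\|p^k\|)=\psi(\nu^k)+\mathscr O(N)$. For bounded $q$, the map $f$ is $\mathscr O(\sigma)$-Lipschitz in $(e,q)$. Therefore

$$f(e^k,q^k)=f(e,\psi(\nu^k))+\mathscr O(\sigma N),\qquad\|f(e,\psi(\nu^k))\|=N/\beta,\tag{5.7}$$

where the second identity follows from (5.4).

As $X=\mathbb R^d$, trial $k$ passes exactly when $\lambda_n$ is at least

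$$\frac{\|\hat F(w)-\hat F(y^k)\|}{\|\hat F(w)\|}=\frac\epsilon N\sqrt{(h-\psi(\nu^k))^2+g^2}+\mathscr O(\sigma).$$

This ratio is at most $2g+\mathscr O(\sigma)<\lambda_*$ for $k=0$ in Example 5.2. The same is true for $k=1$ in Example 5.1, because $0\le h'-h\le g$. For $k=0$ in Example 5.1, the ratio is the quantity $\hat r$ in (5.5).

Let $k$ be the accepted trial. Since $d_n=\gamma\hat F(y^k)$, the last coordinate stays zero, and

$$p^+=e-t\gamma\tilde\beta f(e^k,q^k),\qquad\tilde\beta=\frac{\|\hat F(w)\|}{\|f(e^k,q^k)\|}=\beta+\mathscr O(\sigma).\tag{5.8}$$

In the definition of $f(e^k,q^k)$, the coefficients of $J_1e^k$ and $J_2e^k$ are $\mathscr O(\Theta+\sigma^2)$. Moreover $\langle J_je^k,e\rangle=\mathscr O(\sigma)$. Thus

$$\langle f(e^k,q^k),e\rangle=a+\mathscr O(\Theta\sigma+\sigma^3).$$

By (5.7), $\tilde\beta^2\|f(e^k,q^k)\|^2=N^2+\mathscr O(\sigma^3)=\omega^2+\mathscr O(\Theta^2+\sigma^3)$. Expanding (5.8) gives

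$$\|p^+\|^2-1=-2t\gamma\beta a+t^2\gamma^2\omega^2+\mathscr O(\Theta\sigma+\sigma^3).$$

The square of the right side is $\mathscr O(\Theta\sigma+\sigma^3)$, so taking reciprocals proves (5.6). □

A positive value of $a$ pushes the iterate toward the solution. The next lemma shows that the algorithm tends to shorten these steps.

**Lemma 5.2.** *There is a constant $M\ge1$ such that, in both examples,*

$$-\mathbb E[\gamma\beta a]\ge c\,\frac\epsilon\delta\,\mathbb E[\omega1_{\mathcal E}]-C\,\mathbb E[\epsilon\sigma],\qquad\mathcal E=\{a\ge\omega/2,\ M\epsilon\delta\le\omega\le\epsilon/4\}.$$

*Proof.* Let $\Gamma=\mathbb E[\gamma\beta\mid\bar\xi]$. The reflection $\bar\xi\mapsto\bar\xi-2ae$ preserves the law of $\bar\xi$ and the values of $\omega,a_1,a_2$, and it reverses the sign of $a$. For $a>0$, mark the values at $\bar\xi$ and at its reflection by $+$ and $-$. Then

$$-\mathbb E[\gamma\beta a]=\mathbb E\big[a(\Gamma_--\Gamma_+)1_{\{a>0\}}\big].$$

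It suffices to prove that $a(\Gamma_--\Gamma_+)\ge-C\epsilon\sigma$ whenever $a>0$, and that $\Gamma_--\Gamma_+\ge c\epsilon/\delta$ on $\mathcal E$.

*Case 1: Example 5.1.* Here $\Gamma=\mu-\mu(1-\nu)\Lambda([0,\hat r))$ and

$$N_\pm^2=\epsilon^2H^2\mp2\epsilon a+(\omega^2-a_1^2-a_2^2+a^2).\tag{5.9}$$

Suppose that $\Gamma_-<\Gamma_+$. Then $\hat r_->\hat r_+$ and $\hat r_->\lambda_*$. By (5.5), the latter inequality forces $N_+\le N_-\le C\epsilon$. Hence

$$\frac\epsilon{N_+}-\frac\epsilon{N_-}=\frac{4\epsilon^2a}{N_+N_-(N_++N_-)}\ge\frac{ca}\epsilon.$$

Together with $\hat r_->\hat r_+$ and (5.5), this gives $a\le C\epsilon\sigma$. The first claim follows.

On $\mathcal E$, the last bracket in (5.9) lies in $[0,2\omega^2]\subseteq[0,\epsilon\omega/2]$. Thus $N_+^2\le\epsilon^2H^2-\epsilon\omega/2$ and $N_-^2\ge\epsilon^2H^2+\epsilon\omega$. By (5.5),

$$\hat r_+\ge l+c\omega/\epsilon-C\epsilon,\qquad\hat r_-\le l-c\omega/\epsilon+C\epsilon.$$

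We have $\omega/\epsilon\ge M\delta$ and, by (2.1), $\epsilon<4\delta$. For large $M$ it follows that $\hat r_-\le l$ and $\hat r_+>l+\delta$. Using (2.1) again,

$$\Gamma_--\Gamma_+\ge\mu(1-\nu)Q(\delta)/2\ge c\epsilon/\delta.$$

*Case 2: Example 5.2.* Here $\Gamma=\mu\sqrt{1+g^2\epsilon^2/N_0^2}$ and $N_{0,+}^2-N_{0,-}^2=4\epsilon a$. Hence $\Gamma_-\ge\Gamma_+$ whenever $a>0$. On $\mathcal E$ we have $N_{0,\pm}\asymp\epsilon$, so the mean value theorem gives $\Gamma_--\Gamma_+\ge ca/\epsilon$. Finally, $a/\epsilon\ge\delta/2=\epsilon/(2\delta)$ on $\mathcal E$. □

We can now bound the progress made per sample, whatever the batch size.

**Proposition 5.1.** *The constants $m,\kappa,\epsilon_0,C_*$ can be chosen so that, in both examples and for all $\epsilon\le\epsilon_0$ and $S\ge1$,*

$$\mathbb E\|p^+\|^{-2}\le(1+C_*\epsilon^4\delta^2S)\,\|p\|^{-2}.$$

*Proof.* Take $\|p\|=1$ and put $v^2=\mathbb E\omega^2=\kappa^2/S$. Rotational invariance gives $\mathbb Ea^2=\mathbb Ea_j^2=v^2/(4m)$. Hence

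$$\mathbb E[\Theta\sigma+\sigma^3]\le(\epsilon+2v/\sqrt m)(\epsilon+v)+(\epsilon_0+\kappa)(\epsilon+v)^2.$$

Also $\epsilon\sigma\le\Theta\sigma$ and $\gamma\ge\mu\nu$. Choose $m$ large and $\kappa,\epsilon_0$ small. Then (5.6), Lemma 5.2, and Young's inequality for $\epsilon v$ give constants $c_1,C_1>0$ with

$$\mathbb E\|p^+\|^{-2}\le1+C_1\epsilon^2-c_1v^2-c_1\frac\epsilon\delta\,\mathbb E[\omega1_{\mathcal E}].\tag{5.10}$$

Fix this $m$ and $\kappa$. Put $C_2=\sqrt{C_1/c_1}$, and let $M'\ge8C_2M$ be a constant to be chosen below.

*Case 1: $v\ge C_2\epsilon$.* The right side of (5.10) is at most $1$.

*Case 2: $M'\epsilon\delta\le v<C_2\epsilon$.* The interval $I=[v/(8C_2),v/(4C_2)]$ is contained in $[M\epsilon\delta,\epsilon/4]$. As $S\to\infty$, the vector $\bar\xi/v$ converges in law to a nondegenerate Gaussian vector. In the present case $S>\kappa^2/(C_2\epsilon_0)^2$. After decreasing $\epsilon_0$, we therefore have $\mathbb P(\omega\in I)\ge\pi_1$, with $\pi_1>0$ depending only on $m$ and $C_2$.

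Given $\omega>0$, the direction of $\bar\xi$ is uniform. So $a\ge\omega/2$ holds with a conditional probability $\pi_2>0$ depending only on $m$. Thus

$$c_1\frac\epsilon\delta\,\mathbb E[\omega1_{\mathcal E}]\ge\frac{c_1\pi_1\pi_2M'}{8C_2}\,\epsilon^2.$$

Choose $M'$ so that this is at least $C_1\epsilon^2$. The right side of (5.10) is again at most $1$.

*Case 3: $v<M'\epsilon\delta$.* Then $1<(M'\epsilon\delta/\kappa)^2S$, and so $C_1\epsilon^2\le C_1(M'/\kappa)^2\epsilon^4\delta^2S$.

The result follows with $C_*=C_1(M'/\kappa)^2$. □

*Proof of Theorem 5.1.* Use Example 5.1 for (i) and Example 5.2 for (ii). Start from $x_0=x_1=(p_1,0)$ with $\|p_1\|^2=4e^{2Z+1}/\rho$. Both problems then belong to $\mathcal P_K$ for some $K$ independent of $\epsilon$, and $d=4m+1$.

Let $T$ be the first $n$ with $\|w_n\|<2$. By Lemma 5.1 and Step 2, the last coordinates of $x_n$ and $w_n$ vanish for $n\le T$. Put $\phi_n=\max\{1,\|w_n\|\}$. Since

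$$\|x_{n+1}\|\le\|w_{n+1}\|+\zeta_{n+1}\le e^{\zeta_{n+1}}\phi_{n+1},$$

Proposition 5.1 shows that

$$Y_n=\phi_n^{-2}\exp\Big(-2\sum_{j\le n}\zeta_j-C_*\epsilon^4\delta^2\sum_{j<n}S_j\Big),$$

stopped at $T$, is a nonnegative supermartingale. The only property of $S_n$ used here is that it is $\mathscr F_n$-measurable.

On the event that $T<\infty$ and $C_*\epsilon^4\delta^2\sum_{j<T}S_j\le1$, we have $Y_T\ge e^{-2Z-1}/4$. Since $Y_1\le\|p_1\|^{-2}$, the maximal inequality bounds the probability of this event by $\rho$.

Outside this event, every $n$ with $C_*\epsilon^4\delta^2\sum_{j<n}S_j\le1$ satisfies $n<T$. For $n<T$, the points $y_n$ and $x_{n+1}$ lie within distance $\mathscr O(\sigma)\|w_n\|\le\|w_n\|/2$ of $w_n$. Hence the first components of $x_n,w_n,y_n$ have norm at least $1$ for all $n<T$. By (5.3), their residuals are at least $\epsilon$. Taking $c_0=1/C_*$ proves both statements. □

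Let $\mathscr C(\epsilon)$ be the least sample budget with which some batch size rule produces, on every problem in $\mathcal P_K$ and with probability at least $\frac12$, an iterate $x_n$, $w_n$, or $y_n$ of residual at most $\epsilon$.

**Corollary 5.1.** *Fix the parameters of Algorithm 1 and let $K$ be sufficiently large. Then $\mathscr C(\epsilon)\asymp\epsilon^{-4}\delta_\epsilon^{-2}$ as $\epsilon\to0$. In particular, the following orders hold.*

| Tolerance distribution $\Lambda$ | Order of $\mathscr C(\epsilon)$ |
|---|---|
| Has an atom, as in [1] | $\epsilon^{-6}$ |
| $Q(\delta)$ of order $\delta^\alpha$, $0<\alpha<1$ | $\epsilon^{-4-2/(1+\alpha)}$ |
| Has a bounded density | $\epsilon^{-5}$ |

*In the last case, the order is also $\epsilon^{-5}$ on the monotone problems in $\mathcal P_K$.*

*Proof.* Apply Theorem 4.1 with accuracy $\epsilon/3$ and Theorem 5.1 with accuracy $2\epsilon$, both with $\rho=\frac14$. By (2.1), $\delta_{\epsilon/3}\asymp\delta_{2\epsilon}\asymp\delta_\epsilon$. In the three listed cases, (2.1) shows that $\delta_\epsilon$ has order $\epsilon$, $\epsilon^{1/(1+\alpha)}$, and $\epsilon^{1/2}$, respectively. □

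**Remark 5.1.** Theorem 4.1 and Theorem 5.1(i) also hold with $b_n\equiv1$ and $0<t\le1$, which gives a relaxed form of Tseng's method [17]. For the upper bound, (3.4) yields

$$-2t\langle d_n,U\rangle+t^2\|d_n\|^2\le-t(1-\lambda^2)\|U\|^2,$$

and one takes $b^k=1$ in Proposition 3.1. For Example 5.1, the update in (5.8) holds with $\tilde\beta=\|p^k\|=1+\mathscr O(\sigma)$, and the rest of the proof is unchanged. When $X=\mathbb R^d$, $t=1$, and $\theta=0$, this covers the same-sample extragradient method with its line search restarted at $\mu$ in every iteration.

## 6. Conclusion

On the class $\mathcal P_K$ with $K$ large, the single-batch algorithm of Liu and Qin has worst-case complexity of exact order $\epsilon^{-6}$. Relative to the exponent $4$ of the methods recalled in Section 1, it loses two powers of $\epsilon^{-1}$. One is due to the fixed threshold of the line search, and one extra random number per iteration removes it. The other remains for every admissible tolerance distribution, batch size rule, and summable inertial term, even on monotone problems.

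The lower bounds concern the iterates of this family of algorithms, not their averages, and the hard problems depend on $\epsilon$. For monotone problems with a fixed tolerance, our results place the exponent between $5$ and $6$ and leave its exact value open.

## References

[1] L. Liu, X. Qin, A stochastic projection and contraction algorithm with inertial effects for stochastic variational inequalities, J. Nonlinear Var. Anal. 7 (2023), 995-1016.

[2] A.N. Iusem, A. Jofré, R.I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, SIAM J. Optim. 29 (2019), 175-206.

[3] Z. Xiao, U.V. Shanbhag, Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: Parameter-free schemes and non-monotone variants, arXiv:2610.41065, 2026.

[4] A. Alacaoglu, J.-H. Kim, Solving stochastic variational inequalities without the bounded variance assumption, arXiv:2602.05531, 2026.

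[5] B. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69-76.

[6] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996), 1814-1830.

[7] K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky, Revisiting stochastic extragradient, Proceedings of AISTATS, 2020.

[8] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien, Painless stochastic gradient: Interpolation, line-search, and convergence rates, Advances in Neural Information Processing Systems 32, 2019.

[9] T. Yoon, N. Loizou, On same-sample and independent-sample stochastic extragradient for monotone variational inequalities, arXiv:2608.06182, 2026.

[10] A. Orvieto, S. Lacoste-Julien, N. Loizou, Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution, Advances in Neural Information Processing Systems 35, 2022.

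[11] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.

[12] L. Schuchman, Dither signals and their effect on quantization noise, IEEE Trans. Commun. Technol. 12 (1964), 162-165.

[13] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002), 499-526.

[14] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Proceedings of COLT, 2020.

[15] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[16] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, In: Optimizing Methods in Statistics, pp. 233-257, Academic Press, New York, 1971.

[17] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.
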